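\documentclass{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Az}{{\mathcal{A}^0}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}
\begin{document}
\title{Sharp limits of local search in quantile regression with seamless $L_0$ penalty and Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the oracle properties of the seamless $L_0$ quantile estimator extend to $b$-minima, the points that no change of at most $b$ coordinates can improve. The design is standard Gaussian with $d=o(n/\log^8n)$ regressors, and the errors need have no moments. If $\limsup d^3/(bn^2)<1$ and the true parameter is sparse and strong enough, every $b$-minimum selects the true model. If $\liminf d^3/(bn^2)>1$, some $b$-minimum selects all variables and lies arbitrarily far from the truth. For $s$ strong coefficients, with $b\log^8n=o(s)$ and $\limsup s^3/(bn^2)<1$, we find the limit shape and the exact radius of the set of $b$-minima with the true support. They are all asymptotically normal if and only if $s^3=o(bn)$, and they all have the oracle rate if and only if $s^2=O(bn)$. Finally, when $d^3\gg n^2\log n$, the number of prescribed search lines needed to remove all remote traps with full support is $\exp\{(1/2+o(1))d^3/n^2\}$.
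\end{abstract}
\textit{Keywords:} quantile regression, seamless $L_0$ penalty, block coordinate descent, oracle properties, lower bound.\\
\textit{MSC}: Primary 62F12; secondary 62J05, 90C26.

\section{Introduction}
Let the observations follow the linear model
\[
Y_i=X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,
\]
whose dimension $d=d_n$ grows with $n$. The support of $\beta^0$ is $\Az$, and $s=|\Az|$. For a fixed $\tau\in(0,1)$, Ciuperca (2015) estimates $\beta^0$ by the global minimizer of
\[
Q_n(\beta)\equiv\frac1{2n}\sum_{i=1}^n\rho_\tau(Y_i-X_i^t\beta)+\frac{\lambda_n}{\log2}\sum_{j=1}^d\log\Big(1+\frac{|\beta_j|}{|\beta_j|+\gamma_n}\Big),
\]
where $\rho_\tau(y)=y(\tau-1_{y<0})$. That paper gives a convergence rate, correct selection of $\Az$, and asymptotic normality. Its Remark 4 leaves the computation open and recalls that Dicker et al.\ (2013), who introduced the penalty, use coordinate descent. One would therefore like the three properties to hold wherever such an algorithm can stop. We show how far this is possible.

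We call $\beta$ a \emph{$b$-minimum} if $Q_n(\beta+v)\ge Q_n(\beta)$ for every $v$ with at most $b$ nonzero components, and a \emph{strict} one if the inequality is strict for $v\neq0$. The step $v$ may have any length. The case $b=1$ is that of coordinate descent, and $b=d$ gives the global minimizers. Intermediate values cover block descent with any choice of blocks, as well as swaps of variables that leave the other coefficients fixed.

Hierarchies of this kind were developed for smooth losses by Beck and Eldar (2013) and Hazimeh and Mazumder (2020); Lv and Wang (2026) use block minima of a smoothed quantile loss. For smooth losses and mildly concave penalties, restricted strong convexity makes all stationary points accurate (Loh and Wainwright, 2015). The quantile loss itself is neither smooth nor separable, so the convergence theory of Tseng (2001) does not guarantee optimality. Li and Arce (2004) give a five-point example in which coordinate descent stops at a wrong point. Wu and Lange (2008) discuss that example and nevertheless report good numerical results, and such algorithms remain in use (Peng and Wang, 2015; Kim and Basu, 2025; Naik and Kundu, 2026). These are the closest works that we know. To our knowledge, none of them bounds the statistical error of the wrong stopping points or finds the block size that makes them harmless.

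We do both for the standard Gaussian design, where collinearity plays no role. Under the size and signal conditions of Theorems \ref{shape} and \ref{select}, the boundaries are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Property & Range\\ \hline
all $b$-minima with support $\Az$ are asymptotically normal & $s^3=o(bn)$\\
all $b$-minima with support $\Az$ have the rate $(s/n)^{1/2}$ & $s^2=O(bn)$\\
all $b$-minima with support $\Az$ are consistent & $s^3=o(bn^2)$\\
all $b$-minima have support $\Az$ & up to $d^3=bn^2$, with constant 1\\ \hline
\end{tabular}
\end{center}
The cause is interpolation. A quantile fit with $k$ variables passes through $k$ observations. These add a kink of slope about $k/\sqrt{2\pi}$ to the loss in most directions, and the kink can hide a large gradient. Other prescribed directions do not remove the difficulty unless they are very numerous (Theorem \ref{lines}).

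We write $\ell=\log n$ and $\kappa=(2\pi)^{-1/2}$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. The symbol $\|\cdot\|$ is the Euclidean norm or the associated operator norm. The matrix with rows $X_i^t$, $i\in I$, is $X_I$. The vector $v_A$ equals $v$ on $A$ and $0$ elsewhere, and $\R^A$ is the space of vectors supported in $A$. ``W.h.p.'' means with probability tending to 1.

Section 2 describes the $b$-minima with the true support. Section 3 treats general search directions and variable selection. Section 4 contains four lemmas used in the proofs.

\section{Block minima with the true support}
We make the following assumptions.\\
\textit{(B1)} The $X_i$ are i.i.d.\ $\mathcal N(0,I_d)$ and independent of the errors. The errors are i.i.d., with $\PP[\varepsilon\le0]=\tau$ and a density $f$ that is continuous and positive at $0$.\\
\textit{(B2)} $d\ell^8=o(n)$ and $1\le b=b_n\le d$.\\
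\textit{(B3)} $\lambda_n=O(1)$, $\lambda_n\sqrt{n/d}\to\infty$ and $\gamma_n=O(d^{1/2}n^{-3/2})$.

Assumption (B3) is (A5) of Ciuperca (2015). We drop the index $n$ from $\lambda_n,\gamma_n$ and write
\[
2nQ_n(\beta)=L(\beta-\beta^0)+\sum_{j=1}^dq(|\beta_j|),\qquad L(\delta)\equiv\sum_{i=1}^n\rho_\tau(\varepsilon_i-X_i^t\delta).
\]
The function $q$ is increasing and concave, with $q(0)=0$. For $t>0$, $x\ne0$ and $y\in\R$,
\begin{equation}\label{pen}
n\lambda\min(1,t/\gamma)\le q(t)\le2n\lambda,\qquad q'(t)\le\frac{2n\lambda\gamma}{t^2},\qquad q(|x|)-q(|x+y|)\le2n\lambda\frac{|y|}{|x|}.
\end{equation}
Put $\omega\equiv\ell^2\sqrt{nd}$. By (B2) and (B3),
\begin{equation}\label{rates}
\omega=o(n),\qquad\omega^2/n=o(n\lambda),\qquad n\gamma/\lambda\to0,\qquad n\lambda\gamma\to0.
\end{equation}
The error law enters the results through
\[
G(r)\equiv\E\exp\Big(-\frac{\varepsilon^2}{2r^2}\Big),\qquad\Phi(\delta)\equiv G(\|\delta\|)\frac{\delta}{\|\delta\|},\qquad G(0)=0,\quad\Phi(0)=0.
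\]
The function $G$ increases continuously from $0$ to $1$, so $\Phi$ is a bijection onto the open unit ball. Let $\bmin\equiv\min_{j\in\Az}|\beta_j^0|$, and let $\widetilde\beta=\beta^0+\widetilde\delta$ be the unpenalized quantile estimator on $\Az$. Finally, let
\[
\theta_k\equiv\frac{k^{3/2}}{n\sqrt b},\qquad\mathcal K_n\equiv\Big\{v\in\R^\Az;\ \|\Phi(v)\|_\infty\le\frac{s}{n\sqrt b}\Big\},
\]
and let $\mathcal M_n$ be the set of $b$-minima with support $\Az$. The first theorem says that $\mathcal M_n-\widetilde\beta$ has the shape of the radially distorted cube $\mathcal K_n$.

\begin{theorem}\label{shape}
Assume (B1)--(B3), $b\ell^8=o(s)$, $\limsup\theta_s<1$, $\liminf\bmin>0$ and $\lambda\sqrt b=o(\bmin)$.\\
(i) $\sup_{\beta\in\mathcal M_n}\mathrm{dist}(\beta-\widetilde\beta,\mathcal K_n)=o_\PP(\theta_s)$.\\
(ii) For every deterministic sequence $v_n\in\mathcal K_n$ and every $\zeta>0$, w.h.p.\ there is a strict $b$-minimum $\beta\in\mathcal M_n$ with $\|\beta-\widetilde\beta-v_n\|\le\zeta\theta_s$.\\
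(iii) $\sup_{\beta\in\mathcal M_n}\|\beta-\widetilde\beta\|=G^{-1}(\theta_s)(1+o_\PP(1))$.
\end{theorem}
\pf We work on the events of Lemmas \ref{score} and \ref{cube}, for $k=s$ and $k=d$. All $o(\cdot)$ terms are uniform there. Put $W=n\theta_s$ and note that $\ell^4s=o(W)$. Since $0$ is a subgradient at $\widetilde\delta$ of $L$ restricted to $\R^\Az$, Lemma \ref{score}(c) gives $\|\widetilde\delta\|=o(1)$.

Suppose that this restriction has a subgradient $g$ at $\delta$ with $\|g\|\le(1+o(1))\kappa W$. Lemma \ref{score}(c) gives $G(\|\delta\|)\le\theta_s+o(1)$, hence $\|\delta\|\le C$. With $v=\delta-\widetilde\delta$, Lemma \ref{score}(b) gives
\[
\big\|g-n\kappa[\Phi(\delta)-\Phi(\widetilde\delta)]\big\|\le\ell^2\big(s+\sqrt{ns\|v\|}\big)=o(W+n\|v\|).
\]
By Lemma \ref{pop}(b), it follows that $n\|v\|\le CW$. Then, by Lemma \ref{pop}(c),
\begin{equation}\label{key}
\big\|g-n\kappa\Phi(\delta-\widetilde\delta)\big\|=o(W).
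\end{equation}

\textit{(i)} Let $\beta^0+\delta\in\mathcal M_n$. By Lemma \ref{cube}, some subgradient $g$ at $\delta$ is within $Cs\sqrt\ell=o(W)$ of the cube $\{w\in\R^\Az;\ \|w\|_\infty\le\kappa s/\sqrt b\}$. This cube has Euclidean radius $\kappa W<\kappa n$ and equals $n\kappa\Phi(\mathcal K_n)$. By (\ref{key}), $\Phi(\delta-\widetilde\delta)$ is within $o(\theta_s)$ of $\Phi(\mathcal K_n)$. The sets $\mathcal K_n$ are uniformly bounded, so Lemma \ref{pop}(b) gives the claim.

\textit{(ii)} Fix $\eta\in(0,1/2)$ and a deterministic nonzero $w\in\R^\Az$ such that
\begin{equation}\label{w}
\|w\|_\infty\le(1-\eta)\frac{\kappa s}{\sqrt b},\qquad\|w\|_\infty\le\frac{\|w\|}{\eta\sqrt s}.
\end{equation}
As $\|w\|\le n\kappa\theta_s$, Lemma \ref{score}(c) shows that $L(\delta)-w^t\delta$ increases along rays outside a bounded set. It therefore has a minimizer $\delta^*$ on $\R^\Az$, and $w$ is a subgradient there. We prove that $\beta^*=\beta^0+\delta^*$ is w.h.p.\ a strict $b$-minimum.

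We have $\|\delta^*\|\le C$ and $n\kappa\|\Phi(\delta^*)\|_\infty\le s+\omega$. Hence $\|\delta^*\|_\infty=o(1)$, and $|\beta_j^*|\ge\bmin/2$ on $\Az$. Apply Lemma \ref{rot} with $k=s$, $u=w/\|w\|$ and the coordinate subspaces of dimension $b$, of which there are at most $n^b$. By (\ref{w}), w.h.p.
\begin{equation}\label{kink}
L(\delta^*+v')-L(\delta^*)\ge\tfrac12\eta\kappa s\|v'\|\qquad\text{for all $b$-sparse }v'\in\R^\Az.
\end{equation}
Now let $v\neq0$ be a $b$-sparse vector of $\R^d$. Put $v'=v_\Az$ and $v''=v-v'$. By (\ref{pen}) and (\ref{rates}), the step $v$ lowers the penalty terms indexed by $\Az$ by at most
\begin{equation}\label{drop}
\sqrt b\,\|v'\|\quad\text{if }\|v\|\le\bmin/4,\qquad\qquad4n\lambda\sqrt b\,\|v\|/\bmin=o(n)\|v\|\quad\text{in all cases}.
\end{equation}
Let $K$ be a large constant.

\emph{Short steps: $\|v\|\le K\omega/n$.} The vector $\Phi(\delta^*+v')$ vanishes outside $\Az$. Convexity and Lemma \ref{score}(c) thus give $L(\delta^*+v)-L(\delta^*+v')\ge-\omega\|v''\|$. Since $q$ is subadditive, the penalty outside $\Az$ rises by at least $n\lambda\min(1,\|v''\|/\gamma)$. If $v''\neq0$, this exceeds $\omega\|v''\|$ by (\ref{rates}). Together with (\ref{kink}) and (\ref{drop}), this shows that $Q_n(\beta^*+v)>Q_n(\beta^*)$.

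\emph{Long steps: $\|v\|>K\omega/n$.} Let $e=v/\|v\|$. We have $n\kappa\Phi(\delta^*)^te\ge w^te-\omega\ge-2\omega$. By Lemmas \ref{pop}(b) and \ref{score}(c), the slope of $x\mapsto L(\delta^*+xe)$ at $x>0$ is at least $cn\min(x,1)-3\omega$. If $K$ is large enough, integration gives
\[
L(\delta^*+v)-L(\delta^*)\ge cn\min(\|v\|,1)\,\|v\|.
\]
This exceeds the first bound in (\ref{drop}) when $\|v\|\le\bmin/4$, and the second otherwise. So $\beta^*$ is a strict $b$-minimum with support $\Az$.

It remains to choose $w$. Start from $n\kappa\Phi(v_n)$ and move each component to a nearest number whose absolute value lies between $\eta\kappa s/\sqrt b$ and $(1-\eta)\kappa s/\sqrt b$. Then (\ref{w}) holds and $\|w-n\kappa\Phi(v_n)\|\le\eta\kappa W$. By (\ref{key}) and Lemma \ref{pop}(b), $\|\delta^*-\widetilde\delta-v_n\|\le(C\eta+o(1))\theta_s$, where $C$ does not depend on $\eta$. Take $\eta$ small.

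\textit{(iii)} The largest norm in $\mathcal K_n$ is $G^{-1}(\theta_s)$, which is of exact order $\theta_s$ by Lemma \ref{pop}. Apply (i) and (ii). \fin

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{shape}:\\
(a) $\sup_{\mathcal M_n}\|\beta-\beta^0\|=o_\PP(1)$ if and only if $s^3=o(bn^2)$.\\
(b) $\sup_{\mathcal M_n}\|\beta-\beta^0\|=O_\PP(\sqrt{s/n})$ if and only if $s^2=O(bn)$.\\
(c) The variable $\sqrt n\,u^t(\beta-\beta^0)$ converges in law to $\mathcal N(0,\tau(1-\tau)/f^2(0))$, for all measurable choices of $\beta\in\mathcal M_n$ and all deterministic unit vectors $u\in\R^\Az$, if and only if $s^3=o(bn)$.\\
(d) Let $2\sqrt{n\log d}\le\mu_n\le(1-\eta)\kappa s/\sqrt b$, with $\mu_n$ deterministic and $\eta\in(0,1/2)$ fixed. Then, w.h.p., the lasso estimator, which minimizes $L(\beta-\beta^0)+\mu_n\|\beta\|_1$, is a strict $b$-minimum of $Q_n$, and its error is at least $c\mu_n\sqrt s/n$.
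\end{corollary}
\pf Let $S$ be the gradient at $0$ of $L$ restricted to $\R^\Az$. Given the errors, $S$ is Gaussian, and $\|S\|^2=(1+o_\PP(1))\tau(1-\tau)ns$. Since $\ell^4s=o(\sqrt{ns})$, Lemma \ref{score}(b) gives $\|S+n\kappa\Phi(\widetilde\delta)\|=o(\sqrt{ns}+n\|\widetilde\delta\|)$. By Lemma \ref{pop},
\[
\|\widetilde\delta\|=(1+o_\PP(1))\sqrt{\tau(1-\tau)s/n}\big/f(0).
\]
Claims (a) and (b) now follow from Theorem \ref{shape}(iii).

The vector $\widetilde\delta$ is almost surely unique (Lemma \ref{rot}), so its law is rotation invariant. Hence $\widetilde\beta$ has the normal limit in (c). If $s^3=o(bn)$, then $\sqrt n\,\theta_s\to0$ and the limit passes to all of $\mathcal M_n$. Otherwise, apply Theorem \ref{shape}(ii) to $\pm G^{-1}(\theta_s)u$, where $u=s^{-1/2}(1,\dots,1)^t$. The construction gives measurable $\beta^\pm\in\mathcal M_n$ with $\sqrt n\,u^t(\beta^+-\beta^-)\ge c$ w.h.p.\ along a subsequence. They cannot have the same limit law.

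For (d), take $w=-\mu_n\,\mathrm{sgn}(\beta^0)$ in (\ref{w}). The strict $b$-minimum $\beta^*$ has the signs of $\beta^0$, so it satisfies the lasso optimality equations on $\Az$. We check the other coordinates as in the witness method of Wainwright (2009). We have $w=-(X^ta)_\Az$, where $a_i\in\partial\rho_\tau(\varepsilon_i-X_i^t\delta^*)$. The vector $a$ is independent of the columns outside $\Az$, and $\|a\|^2\le n$. Hence $\max_{j\notin\Az}|(X^ta)_j|<\mu_n$ except with probability $2/d+o(1)$. So $\beta^*$ is a lasso solution and every solution vanishes outside $\Az$. Uniqueness follows from that of $\delta^*$. Finally, Lemma \ref{score}(b) gives $\mu_n\sqrt s\le\|S\|+C(n\|\delta^*\|+\ell^4s)$, which bounds the error from below. \fin

\begin{remark}
Take $b=1$, $s=d=\lfloor n^{2/5}\rfloor$, $\beta_j^0=1$, $\lambda=n^{-1/4}$, $\gamma=n^{-3/2}$ and normal errors. Assumptions (A1)--(A5) of Ciuperca (2015) then hold w.h.p. By (c), her normality result does not extend to all fixed points of coordinate descent under those assumptions. In the range of (d), a descent method that starts at the lasso and changes at most $b$ coordinates at a time never moves, so it keeps the whole lasso bias.
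\end{remark}

\section{Search directions and variable selection}
We now allow other moves. Let $\V_n$ be a deterministic union of $M=M_n$ subspaces of $\R^d$, each of dimension at most $b$. A \emph{trap} for $\V_n$ is a point $\beta$ with no zero component such that $Q_n(\beta+v)>Q_n(\beta)$ for all nonzero $v\in\V_n$. We use the cosine measure from direct search (Kolda et al., 2003),
\[
\mathrm{cm}(\V_n)\equiv\min_{\|u\|=1}\ \max_{v\in\V_n,\ \|v\|=1}u^tv.
\]

\begin{theorem}\label{lines}
Assume (B1)--(B3). Let $\beta^0$ be arbitrary and fix $\eta\in(0,1/2)$.\\
(i) Suppose that
\begin{equation}\label{cm}
b\ell+\log M=o(d/\ell)\quad\text{and}\quad\mathrm{cm}(\V_n)\le(1-\eta)d/n,
\end{equation}
or that
\begin{equation}\label{size}
\sqrt b+\sqrt{2\log M}\le(1-\eta)d^{3/2}/n.
\end{equation}
Then, for every deterministic sequence $R_n$, w.h.p.\ there is a trap with $\|\beta-\beta^0\|\ge R_n$.\\
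(ii) If $d^3/(n^2\ell)\to\infty$, there is a deterministic union of at most $\exp\{(1/2+\eta)d^3/n^2\}$ lines for which w.h.p.\ every trap satisfies $\|\beta-\beta^0\|\le C$.
\end{theorem}
Thus, when $d^3/(n^2\ell)\to\infty$, the number of lines needed to keep all traps at a bounded distance is $\exp\{(1/2+o(1))d^3/n^2\}$.\medskip

\pf \textit{(i)} Let $Z\sim\mathcal N(0,I_d)$ and let $P_1,\dots,P_M$ be the projections on the subspaces. Gaussian concentration gives $\E\max_m\|P_mZ\|\le\sqrt b+\sqrt{2\log M}$. The left side is at least $\mathrm{cm}(\V_n)\E\|Z\|\ge\mathrm{cm}(\V_n)\sqrt{d-1}$. In view of (B2), condition (\ref{size}) therefore implies (\ref{cm}) with a smaller $\eta$.

Assume (\ref{cm}). By continuity, there is a unit vector $u$ with no zero component such that $|u^tv|\le(1-\eta/2)(d/n)\|v\|$ on $\V_n$. Choose $R\ge R_n$ with $|\beta_j^0+Ru_j|\ge n^4$ for all $j$. Let $\delta^*$ minimize $L$ on the hyperplane $u^t\delta=R$, with multiplier $\mu$, so that $\mu u\in\partial L(\delta^*)$. Since $G\le1$, Lemma \ref{score}(c) gives $|\mu|\le n\kappa+\omega$, however large $R$ is. By Lemma \ref{rot}, w.h.p., for all $v\in\V_n$,
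\begin{equation}\label{far}
L(\delta^*+v)-L(\delta^*)\ge\mu u^tv+(1-\eta/8)\kappa d\|v\|\ge\tfrac14\eta\kappa d\|v\|.
\end{equation}

We next control the penalty at $\beta^*=\beta^0+\delta^*$. The law of $\delta^*-Ru$ is invariant under rotations of $u^\perp$. Each component $T$ of this vector is thus a scale mixture of a coordinate of a uniform point on a sphere, hence symmetric and unimodal. Therefore $\PP[|x+T|\le n^2]\le n^2/|x|$ for $|x|\ge n^4$. It follows that $\min_j|\beta_j^*|\ge n^2$ with probability at least $1-1/n$. By (\ref{pen}), a step $v$ then lowers the penalty by at most $2\lambda\sqrt d\,\|v\|/n=o(1)\|v\|$. By (\ref{far}), $\beta^*$ is a trap, and $\|\delta^*\|\ge R$.

\textit{(ii)} Choose $\xi>0$ with $(1+2\xi)^2<1+2\eta$, and put $t=(1+2\xi)d/n$. Take the $d$ coordinate axes. Draw the other $\lfloor\exp\{(1/2+\eta)d^3/n^2\}\rfloor-d$ directions uniformly on the sphere, independently of each other and of the data. Condition on data that satisfy Lemma \ref{score} and $\max_i\|X_i\|\le(1+o(1))\sqrt d$.

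The pair $(I,g)$ in (\ref{dir}) below depends only on the signs of the residuals. It takes at most $(2n+1)^d$ values, since this bounds the number of faces of an arrangement of $n$ hyperplanes in $\R^d$. Fix a value with $g\ne0$ and put $e=g/\|g\|$. For a uniform unit vector $v$, the density of $e^tv$ is proportional to $(1-x^2)^{(d-3)/2}$. Since $t\to0$ and $dt^2/\ell\to\infty$,
\[
\PP[t\le e^tv\le2t]\ge\exp\{-(1+o(1))dt^2/2\}.
\]
Given such a value of $e^tv$, the direction of $v$ in $e^\perp$ is uniform. The conditional mean of $\|X_Iv\|_1$ is therefore at most $2t\|X_Ie\|_1+(1+o(1))2\kappa d=(1+o(1))2\kappa d$. By Markov's inequality, with probability at least $c\exp\{-(1+o(1))dt^2/2\}$,
\begin{equation}\label{good}
e^tv\ge t\quad\text{and}\quad\|X_Iv\|_1\le(1+\xi)2\kappa d.
\end{equation}
The probability that some pair $(I,g)$ has no drawn direction satisfying (\ref{good}) is at most $(2n+1)^d\exp\{-\exp(cd^3/n^2)\}$, which tends to $0$.

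A trap is now a $1$-minimum, so $q'(|\beta_j|)\le1$ for all $j$ by Lemma \ref{cube}. Its directional derivative along $-v$ is nonnegative. Thus (\ref{dir}) and (\ref{good}) give $t\|g\|\le(1+\xi)\kappa d+\sqrt d$, which is also true if $g=0$. By Lemma \ref{score}(c),
\[
G(\|\beta-\beta^0\|)\le\frac{1+\xi}{1+2\xi}+o(1),
\]
so $\|\beta-\beta^0\|\le C$. Fubini's theorem gives a deterministic choice of the lines. \fin

For coordinate blocks we obtain the exact threshold for variable selection. It depends neither on $\tau$ nor on the error law.

\begin{theorem}\label{select}
Assume (B1)--(B3).\\
(i) If $\liminf d^3/(bn^2)>1$, then for every $\beta^0$ and every deterministic $R_n$, w.h.p.\ there is a strict $b$-minimum with $d$ nonzero components and $\|\beta-\beta^0\|\ge R_n$.\\
(ii) Let $\limsup d^3/(bn^2)<1$, and suppose that
\begin{equation}\label{sig}
sd^2\ell^8=o(bn^2),\qquad\liminf\bmin>0,\qquad\lambda\sqrt s=o(\bmin).
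\end{equation}
Then w.h.p.\ every $b$-minimum has support $\Az$, and $\|\beta-\beta^0\|=o_\PP(1)$ uniformly over the $b$-minima.
\end{theorem}
In (ii), the first condition of (\ref{sig}) holds whenever $s\ell^8=o(d)$.\medskip

\pf \textit{(i)} The $b$-sparse vectors form a union of $M\le n^b$ subspaces. The vector $u=d^{-1/2}(1,\dots,1)^t$ shows that their cosine measure is at most $\sqrt{b/d}=d/(n\theta_d)$, and $\liminf\theta_d>1$. Also $b\le d^3/n^2=o(d/\ell^2)$. Thus (\ref{cm}) holds.

\textit{(ii)} We work on the events of Lemmas \ref{score} and \ref{cube} with $k=d$. Let $\beta=\beta^0+\delta$ be a $b$-minimum with support $A$. Put $r=\|\delta\|$ and $D=\Az\setminus A$, so that $\delta$ is supported in $A\cup D$. Let $g$ be the subgradient in (\ref{dir}). Lemma \ref{cube} gives $\|g_A\|\le n\kappa(\theta_d+o(1))$. Hence
\begin{equation}\label{onA}
\|\Phi(\delta)_A\|\le\theta_d+o(1).
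\end{equation}

We first exclude missing variables. Split $D$ into at most $1+s/b$ blocks of size at most $b$. For a block $B$ and $h\in(0,1)$, let $g'\in\partial L(\delta-h\delta_B)$. Minimality, convexity and (\ref{pen}) give $0\le-h\delta_B^tg'+2n\lambda|B|$. By Lemma \ref{score}(b),
\[
\delta_B^tg\le C\|\delta_B\|\Big(\frac{nh\|\delta_B\|}{1+r}+\ell^4d\Big)+\frac{2n\lambda|B|}h.
\]
We sum over the blocks and use $\|\delta_D\|\le r$ and $|D|\le\sqrt s\,\|\delta_D\|/\bmin$:
\[
\delta_D^tg\le C\|\delta_D\|\Big(nh+\ell^4d\sqrt{1+s/b}+\frac{n\lambda\sqrt s}{h\bmin}\Big).
\]
With $h=(\lambda\sqrt s/\bmin)^{1/2}$, the right side is $o(n)\|\delta_D\|$ by (\ref{sig}). Since $\Phi(\delta)_D$ is a nonnegative multiple of $\delta_D$, Lemma \ref{score}(c) yields $\|\Phi(\delta)_D\|=o(1)$. Together with (\ref{onA}), this gives $G(r)\le\theta_d+o(1)$, so $r\le C$. Then $\|\delta_D\|\le C\|\Phi(\delta)_D\|=o(1)$. As $\bmin$ is bounded below, $D$ is empty.

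Suppose next that $j\in A\setminus\Az$. By Lemma \ref{cube}, $|g_j|\le Cd\sqrt\ell\le\omega$. Lemma \ref{score}(c) and $r\le C$ then give $|\delta_j|\le C\omega/n$. Let $\delta'$ be $\delta$ with its $j$th component set to zero. Since $\Phi(\delta')_j=0$, convexity and Lemma \ref{score}(c) give $L(\delta')-L(\delta)\le\omega|\delta_j|$. Also $|\delta_j|\ge\lambda>\gamma$ by Lemma \ref{cube}. Minimality therefore implies
\[
n\lambda\le q(|\delta_j|)\le L(\delta')-L(\delta)\le C\omega^2/n,
\]
which contradicts (\ref{rates}). Hence $A=\Az$. Finally, Lemma \ref{cube} gives $\|g_\Az\|\le\kappa d\sqrt{s/b}+Cd\sqrt\ell=o(n)$, so $G(r)=o(1)$. \fin

\begin{remark}
Part (ii) with $b=d$ shows that, under the last two conditions of (\ref{sig}), the global minimizer is consistent and selects $\Az$ in the whole range (B2). The failure in part (i) is then due to the search alone.
\end{remark}

\begin{remark}
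The theorems describe the points at which exact local search can stop. Apart from Corollary \ref{cor}(d), they do not say which point is reached from a given start, and they make no claim about basins of attraction or rounding errors. They do not cover directions computed from the data, such as simplex pivots.
\end{remark}

\section{Lemmas}
\begin{lemma}\label{pop}
Under (B1), $\E[X_1(1_{\varepsilon_1<X_1^t\delta}-\tau)]=\kappa\Phi(\delta)$, and $G(r)/r\to f(0)/\kappa$ as $r\to0$. Moreover, uniformly in the dimension:\\
(a) $\|\Phi(\delta+v)-\Phi(\delta)\|\le C\|v\|/(1+\|\delta\|)$;\\
(b) $(\delta-\delta')^t[\Phi(\delta)-\Phi(\delta')]\ge c_R\|\delta-\delta'\|^2$ if $\|\delta\|,\|\delta'\|\le R$, with $c_R>0$;\\
(c) $\|\Phi(\delta+v)-\Phi(\delta)-\Phi(v)\|=o(\|v\|)$ as $\|\delta\|\to0$, uniformly in $v$;\\
(d) $\PP[|\varepsilon_1-X_1^t\delta|\le y]\le Cy/(1+\|\delta\|)$ for $y>0$.
\end{lemma}
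\pf The identity follows from $\E[Z1_{Z>z}]=\kappa e^{-z^2/2}$ for a standard normal $Z$. We have $G'(r)=\E[\varepsilon^2r^{-3}\exp(-\varepsilon^2/(2r^2))]$. Both $\kappa G(r)/r$ and $\kappa G'(r)$ are integrals of $f$ against probability densities that concentrate at $0$ and tend to zero uniformly away from $0$. So both tend to $f(0)$. They are also continuous, positive and at most $C/(1+r)$.

The Jacobian of $\Phi$ at $\delta$ is symmetric, with eigenvalues $G'(r)$ and $G(r)/r$, where $r=\|\delta\|$. This gives (b), and (a) for $\|v\|\le(1+r)/2$. For larger $v$, use $\|\Phi\|\le1$. If $\|v\|\le r^{1/2}$, claim (c) holds because the Jacobian tends to a fixed multiple of the identity at $0$. Otherwise its left side is at most $Cr\le Cr^{1/2}\|v\|$.

For (d), conditioning on $\varepsilon_1$ gives the bound $y/r$, so it remains to prove the bound $Cy$. Choose $y_0$ such that $f$ is bounded on $[-2y_0,2y_0]$. We may assume $y\le y_0$. The event $|\varepsilon_1|\le2y_0$ contributes at most $Cy$. Its complement contributes at most $2y/y_0$, since a centered normal density at $x$ is at most $1/|x|$. \fin

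In the remaining lemmas we assume (B1)--(B3), and $k$ is $d$ or $s$. When $k=s$, we keep only the columns in $\Az$ and restrict $L$ to $\R^\Az$. The subgradients of $L$ at $\delta$ are the vectors $-X^ta$ with $a_i\in\partial\rho_\tau(\varepsilon_i-X_i^t\delta)$. Let $I$ be the set of zero residuals at $\delta$. If $g$ is the subgradient with $a_i=\tau-1/2$ on $I$, the directional derivative is
\begin{equation}\label{dir}
L'(\delta;v)=g^tv+\tfrac12\|X_Iv\|_1.
\end{equation}
We use standard Gaussian and spherical concentration (Vershynin, 2018). We also use the relative Vapnik--Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of VC dimension at most $V\ge1$, w.h.p.\ the number $N(E)$ of sample points in every set $E$ of the class satisfies
\begin{equation}\label{vc}
|N(E)-n\PP(E)|\le C\big(\sqrt{n\PP(E)V\ell}+V\ell\big).
\end{equation}

\begin{lemma}\label{score}
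W.h.p., the following statements hold.\\
(a) No $\delta$ has more than $k$ zero residuals, every column of $X$ has $\ell_1$ norm at most $n$, and $\|X_J\|\le C\sqrt{k\ell}$ for all $|J|\le k$.\\
(b) For all $\delta,v$, all $g\in\partial L(\delta)$ and all $g'\in\partial L(\delta+v)$, with $x=\min\{1,\|v\|/(1+\|\delta\|)\}$,
\[
\big\|g'-g-n\kappa[\Phi(\delta+v)-\Phi(\delta)]\big\|\le\ell^2\big(k+\sqrt{nkx}\big),\qquad\|g'-g\|\le C(nx+\ell^4k).
\]
(c) $\|g-n\kappa\Phi(\delta)\|\le\omega$ for all $\delta$ and all $g\in\partial L(\delta)$.
\end{lemma}
\pf The first claim in (a) holds almost surely because the errors have a density. The second follows from Gaussian concentration and $2\kappa<1$. For the third, $\PP[\|X_J\|>2\sqrt k+y]\le e^{-y^2/2}$, and there are at most $n^k$ sets $J$ of size $k$.

Let $S(\delta)=\sum_iX_i(1_{\varepsilon_i<X_i^t\delta}-\tau)$, whose mean is $n\kappa\Phi(\delta)$. By (a), every subgradient at $\delta$ is within $Ck\sqrt\ell$ of $S(\delta)$. For a unit vector $z$, consider $z^t[S(\delta+v)-S(\delta)]$, and truncate the factors $X_i^tz$ at $\pm t_0$, with $t_0=C'\sqrt\ell$ and $C'$ large. By (a), fewer than $k$ factors exceed $t_0$ in absolute value, and the sum changes by at most $Ck\sqrt\ell$. Its mean changes by at most $1$.

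The truncated factor is $\int_0^{t_0}(1_{X_i^tz>y}-1_{X_i^tz<-y})\,dy$. The truncated sum is thus an integral over $[0,t_0]$ of a signed sum of four counts $N(E)$. Each $E$ is an intersection of three half-spaces of $\R^{k+1}$, and this class has VC dimension $O(k)$. Each $E$ is contained in $\{|\varepsilon_1-X_1^t\delta|\le|X_1^tv|\}$. Since $|X_1^tv|\le t_0\|v\|$ except with probability $1/n$, Lemma \ref{pop}(d) gives $\PP(E)\le C\sqrt\ell\,x+1/n$. By (\ref{vc}), the first norm in (b) is at most $C\ell^{3/2}(k+\sqrt{nkx})$. The second bound in (b) follows from Lemma \ref{pop}(a). For (c), compare $\delta$ with $0$ and use $\|S(0)\|=O_\PP(\sqrt{nk})$. \fin

\begin{lemma}\label{cube}
Let $b\le k$. W.h.p., every $b$-minimum $\beta$ whose support $A$ lies among the $k$ retained variables has the following properties. For $j\in A$, $|\beta_j|\ge\lambda$ and $q'(|\beta_j|)\le1$. With $g$ as in (\ref{dir}) at $\delta=\beta-\beta^0$, the vector $g_A$ is within Euclidean distance $Ck\sqrt\ell$ of the cube $\{\|w\|_\infty\le\kappa k/\sqrt b\}$.
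\end{lemma}
\pf Setting $\beta_j$ to zero raises $L$ by at most $n|\beta_j|$, so $q(|\beta_j|)\le n|\beta_j|$. Since $\gamma<\lambda$ for large $n$, (\ref{pen}) forces $|\beta_j|\ge\lambda$. Then $q'(|\beta_j|)\le2n\gamma/\lambda\le1$.

Let $T(I,B)=\max\{\|X_Iv\|_1;\ v\in\R^B,\ \|v\|=1\}$. For $|B|\le b$, minimality in the direction $-g_{A\cap B}$ and (\ref{dir}) give
\begin{equation}\label{foc}
\|g_{A\cap B}\|\le\tfrac12T(I,B)+\sqrt b.
\end{equation}
This remains true if we enlarge $I$ to have exactly $k$ elements.

Fix such a set $I$ and a partition of the variables into $m=\lceil k/b\rceil$ blocks $B_1,\dots,B_m$, all of size $b$ except possibly the last. Symmetrization and contraction give $\E T(I,B_l)\le2\kappa k+4\sqrt{kb}$. As a function of the entries of $X$, $T(I,B_l)$ is $\sqrt k$-Lipschitz, so its variance is at most $k$. Hence
\[
U=\Big(\sum_{l=1}^m\big(T(I,B_l)-2\kappa k\big)_+^2\Big)^{1/2}
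\]
has mean at most $C\sqrt{mkb}\le Ck$. It is also $\sqrt k$-Lipschitz, because the blocks use disjoint columns. There are at most $n^{2k}$ choices of $I$ and of the partition. By Gaussian concentration, w.h.p.\ $U\le Ck\sqrt\ell$ for all of them.

We may therefore choose the partition from the data. As in the usual compressed sensing argument, sort the components of $g_A$ by decreasing absolute value and cut them into consecutive blocks. By (\ref{foc}), $\|g_{A\cap B_l}\|\le\kappa k+z_l$, where $z_l\ge0$ and $\|z\|\le Ck\sqrt\ell$. Every component in $B_{l+1}$ is then at most $(\kappa k+z_l)/\sqrt b$ in absolute value. The squared distance of $g_A$ to the cube is at most $\|g_{A\cap B_1}\|^2+\|z\|^2\le Ck^2\ell$. \fin

The last lemma measures the kink. Rotation invariance is a known tool for $M$-estimators with Gaussian design (El Karoui et al., 2013). Here we apply it to the interpolated observations.

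\begin{lemma}\label{rot}
Let $u\in\R^k$ be a deterministic unit vector. Consider either the minimization of $L(\delta)-\mu u^t\delta$, with $\mu$ deterministic, or that of $L(\delta)$ subject to $u^t\delta=R$, with $R$ deterministic. In the second case $\mu$ denotes the Lagrange multiplier. Suppose that a solution $\delta^*$ exists w.h.p. It is almost surely unique when it exists, and its law is invariant under orthogonal maps that fix $u$.

Let $\V$ be a deterministic union of $M$ subspaces of dimension at most $b$. Suppose that $b\ell+\log M=o(k/\ell)$ and that $|u^tv|\le\alpha\|v\|$ on $\V$, with $\alpha=o(\ell^{-1/2})$. Then, for every $\zeta>0$, w.h.p.
\[
L(\delta^*+v)-L(\delta^*)\ge\mu u^tv+(1-\zeta)\kappa k\|v\|\qquad\text{for all }v\in\V.
\]
\end{lemma}
\pf The hyperplanes $\{X_i^t\delta=\varepsilon_i\}$ are almost surely in general position. If the first problem had several solutions, its objective would be constant on an edge of this arrangement. An edge has a set $J$ of $k-1$ zero residuals and a direction $z$ determined by $X_J$. The slope on it is $-\sum_{i\notin J}a_iX_i^tz-\mu u^tz$, with $a_i\in\{\tau-1,\tau\}$. For each of the finitely many pairs $(J,a)$, this variable is a nondegenerate Gaussian given $X_J$, so it is almost surely nonzero. The solution is thus a unique vertex, with $k$ zero residuals.

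The second problem is a quantile regression in $u^\perp$. Its responses $\varepsilon_i-RX_i^tu$ are independent of the projections $X_i^\perp$ of the rows on $u^\perp$. The same argument gives a unique solution, with $k-1$ zero residuals.

In both cases $\mu u=-X^ta$ with $a_i\in\partial\rho_\tau(\varepsilon_i-X_i^t\delta^*)$, and $a$ is unique by general position. If $I$ is the set of zero residuals, then
\[
L'(\delta^*;v)=\mu u^tv+H(v),\qquad H(v)\equiv\sum_{i\in I}\Big[\tfrac12|X_i^tv|+\big(a_i-\tau+\tfrac12\big)X_i^tv\Big].
\]
By convexity, it suffices to bound $H$ from below on the unit vectors of $\V$.

Let $O$ be an orthogonal matrix with $Ou=u$. Replacing $X$ by $XO$ preserves the law of the data and leaves $I$, $a$ and $\mu$ unchanged. It replaces $\delta^*$ by $O^t\delta^*$ and $H(\cdot)$ by $H(O\,\cdot)$. This proves the invariance. It also allows us to study $H(Ov)$ in place of $H(v)$, with $O$ Haar distributed among these matrices and independent of the data.

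Condition on data such that $\|X_I\|\le C\sqrt{k\ell}$ and $\min_i\|X_i^\perp\|\ge(1-o(1))\sqrt k$. These hold w.h.p., since $\ell=o(k)$. Because $|a_i-\tau+1/2|\le1/2$, the function $H$ is $Ck\sqrt\ell$-Lipschitz. A unit vector $v\in\V$ is within $2\alpha$ of a unit vector $z\in u^\perp$, so $H(Ov)=H(Oz)+o(k)$. The vector $Oz$ is uniform on the unit sphere of $u^\perp$. The linear terms of $H(Oz)$ therefore have mean zero, and
\[
\E H(Oz)=(1+o(1))\frac{\kappa}{\sqrt k}\sum_{i\in I}\|X_i^\perp\|\ge(1-o(1))\kappa k.
\]
Concentration on the sphere gives
\[
\PP\big[H(Ov)<(1-\zeta/2)\kappa k\big]\le2\exp(-c\zeta^2k/\ell).
\]
The unit vectors of $\V$ have a $1/\ell$-net with at most $M(3\ell)^b=\exp(o(k/\ell))$ points. A union bound gives the inequality on the net, and passing from the net to all unit vectors costs $Ck/\sqrt\ell=o(k)$. \fin

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
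\item Beck, A., Eldar, Y.C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.} 23.
\item Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9.
\item Ciuperca, G. (2015). Model selection in high-dimensional quantile regression with seamless $L_0$ penalty. arXiv:1506.01648.
\item Dicker, L., Huang, B., Lin, X. (2013). Variable selection and estimation with the seamless-$L_0$ penalty. \emph{Statist. Sinica} 23.
\item El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110.
\item Hazimeh, H., Mazumder, R. (2020). Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. \emph{Oper. Res.} 68.
\item Kim, S., Basu, S. (2025). A pathwise coordinate descent algorithm for LASSO penalized quantile regression. arXiv:2502.12363.
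\item Kolda, T.G., Lewis, R.M., Torczon, V. (2003). Optimization by direct search: new perspectives on some classical and modern methods. \emph{SIAM Rev.} 45.
\item Li, Y., Arce, G.R. (2004). A maximum likelihood approach to least absolute deviation regression. \emph{EURASIP J. Appl. Signal Process.} 2004.
\item Loh, P.-L., Wainwright, M.J. (2015). Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16.
\item Lv, J., Wang, A. (2026). Sparse-group convoluted smoothed quantile regression in high dimension. arXiv:2610.18232.
\item Naik, Z., Kundu, D. (2026). Coordinate descent algorithm for least absolute deviations regression. arXiv:2603.19336.
\item Peng, B., Wang, L. (2015). An iterative coordinate descent algorithm for high-dimensional nonconvex penalized quantile regression. \emph{J. Comput. Graph. Statist.} 24.
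\item Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. \emph{J. Optim. Theory Appl.} 109.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wainwright, M.J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55.
\item Wu, T.T., Lange, K. (2008). Coordinate descent algorithms for lasso penalized regression. \emph{Ann. Appl. Stat.} 2.
\end{list}
\end{document}
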